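# A Sharp Size Law for Bayesian Denoising through a Deconvolutional Generative Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Deconvolutional Generative Model (DGM), the bottom-up pass of a convolutional network infers the latent variables and the top-down pass reconstructs the image. We determine how large the model must be for this reconstruction to be the maximum a posteriori (MAP) estimate of the clean image. The answer is governed by the expected number $t$ of pixels that Gaussian noise moves to a wrong intensity level. For every set of images recognized by a circuit of size $S$, a non-negative DGM of size $\exp(O(t+\log^2S))$ suffices. Conversely, at every noise level below a constant, there is a set that an ordinary network of polynomial size denoises optimally, while a DGM needs size $\exp(\Omega(t))$. The worst-case size for $d$ pixels is therefore $\exp(\Theta(t))$ once $t\ge\log^2d$. The construction turns rendering paths into the strategies of a prover in an interactive proof. It also approximates every Lipschitz ReLU network by a difference of two input-convex networks of quasi-polynomial size whose Lipschitz constants do not depend on depth.

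***Keywords:*** generative models, denoising, input-convex networks, interactive proofs, nonnegative rank

## 1 Introduction

A generative model is most useful when it is both expressive and easy to invert. Nguyen, Ho, Patel, Anandkumar, Jordan and Baraniuk [1] secured the second property by design. When the intermediate rendered images of their DGM are non-negative, joint MAP (JMAP) inference is the forward pass of a convolutional neural network (CNN). They hypothesized that a model with such inference would also describe images well, and they trained it on unlabeled data through its top-down reconstruction.

This leaves a basic question: for which image priors, and at which noise levels, can that reconstruction be right? Non-negativity makes the JMAP score a convex function of the input, and the reconstruction is its gradient. One can always assign a separate class to every possible image, but that takes exponential size. It is not evident that a small network recognizing the images can be used to do any better. We settle the worst-case size up to a constant factor in the exponent.

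**Contribution 1 – A DGM for every recognizable image set.** We construct a non-negative DGM of size $\exp(O(t+\log^2S))$ whose reconstruction is the MAP estimate up to an inverse-polynomial error (Theorem 4.1). All its rendered images lie in the pixel range, and its most probable paths render exactly the given set. The result extends to energy-based priors of bounded range.

**Contribution 2 – A matching lower bound.** For some image sets, a DGM of size $\exp(o(t))$ is, up to a constant factor, as far from the MAP estimate as rounding each pixel separately (Theorem 4.2). An unconstrained network of polynomial size computes that estimate. Signed templates do not help: outside degenerate cases, the bound applies whenever the forward pass is exact inference.

**Contribution 3 – Convex decomposition without blow-up in depth.** Every Lipschitz ReLU network is uniformly close to the difference of two DGM scores whose rendered images have polynomial norm, whatever the depth and the weights of the network (Corollary 5.2).

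These results concern representation. The constructed models are far too large for practical use, and we make no claim about training them.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\Phi$ for the standard normal distribution function. The nonnegative rank $\operatorname{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. Unspecified constants $c,C$ are positive and absolute.

## 2 Related Work

**Rendering Models and Convex Networks:** The DGM extends the Deep Rendering Model [2]. With non-negative weights above the first layer, its inference network is input-convex [3], and gradients of such networks are used as learned denoisers [4]. Every ReLU network splits exactly into two convex networks [5], but the two parts can grow exponentially with depth. Zimmermann and Loho [6] manage this growth numerically. Corollary 5.2 removes it, at the cost of an approximation error and quasi-polynomial size.

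**Size of Convex Formulations:** Hertrich and Loho [8] bound the size of input-convex networks through extension complexity, which Yannakakis [7] identified with nonnegative rank. Proposition 3.2(c) is a version of this link. Hertrich and Stargalla [9] separate convex from general networks exponentially for exact computation, and they raise the question of approximation. Ghazi and Lee [11] limit decoding by LP and SDP hierarchies.

Our lower bound rests on a recent rank theorem of Pelleriti and Pokutta [10]. Applied directly at relative distance $t/d$, it gives an exponent of at most $t^{3/2}/\sqrt d$. We obtain the exponent $t$, on average over Gaussian noise, by restricting to the least reliable pixels.

On the constructive side, syndrome trellises [13] handle linear codes. Hrubeš [12] turns general circuits into separating linear programs, with a margin that may be exponentially small. Denoising needs a margin proportional to the noise, and a DGM must solve its program in one feedforward pass.

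**Interactive Proofs:** We adapt the sum-check protocol [14] in the layered form of Goldwasser, Kalai and Rothblum [15]. Fortnow and Lund [16] gave public-coin verifiers of polylogarithmic space for polynomial time, and the view of such verifiers as Markov decision processes is classical [17]. Our verifier has no definite input: the prover writes an image at the end and pays its distance from the noisy observation. Soundness must hold against all plausible images at once. Their number is the quantity that governs decoding by noise guessing [19]. A sampling argument in the manner of Newman [18] keeps the size polynomial in that number.

## 3 The Deconvolutional Generative Model

### 3.1 Generative Model

We merge the switching and translation variables of [1] into one variable with five values.

**Definition 3.1.** A DGM has $K$ classes and layers $\ell=1,\dots,L$ of $D(\ell)$ units, with $D(0)=d$. Its *size* is $N=K+\sum_{\ell\ge1}D(\ell)$.

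Unit $(\ell,p)$ has a latent variable $z(\ell,p)\in\{0,\dots,4\}$. Each value $k$ has a template $\Gamma(\ell,p,k)\in\mathbb R^{D(\ell-1)}$ and a bias $b(\ell,p,k)$. Both vanish for $k=0$, which means that the unit is off. Class $y$ has a template $\mu(y)$ and a bias $b(y)$.

A *rendering path* $\omega=(y,z)$ determines
$$h_\omega(L)=\mu(y),\qquad h_\omega(\ell-1)=\sum_p h_\omega(\ell,p)\,\Gamma(\ell,p,z(\ell,p)),$$
$$\eta_\omega=b(y)+\sum_{\ell\ge1,\,p}h_\omega(\ell,p)\,b(\ell,p,z(\ell,p)).$$
Its *rendered image* is $h_\omega(0)$, and its *score* is $s_\omega(x)=\langle h_\omega(0),x\rangle+\eta_\omega$.

As in [1], JMAP inference maximizes the score. This maximizes the posterior exactly when $x\mid\omega\sim\mathcal N(h_\omega(0),\sigma^2I)$ and
$$\pi(\omega)\propto\exp\big((\eta_\omega+\|h_\omega(0)\|^2/2)/\sigma^2\big).\tag{1}$$
The norm term in (1) replaces the constant-norm assumption of [1].

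We impose no weight sharing, so our lower bound includes convolutional models. Our constructions are themselves convolutional. Their first layer uses filters of the size of the image, without pooling. Every later layer acts on the channels of a $1\times1$ map, where a fully padded $2\times2$ filter supplies four independent templates to a $2\times2$ pooling window.

### 3.2 Inference

The forward pass starts from $\psi_x(0)=x$ and computes
$$\alpha_x(\ell,p,k)=\langle\Gamma(\ell,p,k),\psi_x(\ell-1)\rangle+b(\ell,p,k),\qquad \psi_x(\ell,p)=\max_k\alpha_x(\ell,p,k).$$
It ends with $g_y(x)=\langle\mu(y),\psi_x(L)\rangle+b(y)$ and $g(x)=\max_yg_y(x)$. With a fixed rule for ties, the maximizers form a path $\omega(x)$. The *reconstruction* is $\hat h(x)=h_{\omega(x)}(0)$.

We call the model

- *non-negative* if $h_\omega(\ell)\ge0$ for all paths $\omega$ and all $\ell\ge1$;
- *weakly non-negative* if this holds for $\omega=\omega(x)$ at almost every $x$;
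- *exact* if $g(x)=\max_\omega s_\omega(x)$ for every $x$;
- *nondegenerate* if, at almost every $x$, no unit has five equal values $\alpha_x(\ell,p,\cdot)$.

**Proposition 3.2.**

*(a) A non-negative DGM is exact.*

*(b) An exact nondegenerate DGM is weakly non-negative.*

*(c) On any finite set of inputs $x$ with $h_{\omega(x)}(\ell)\ge0$ for all $\ell\ge1$, the matrix*
$$\mathcal D(x,x')=g(x')-g(x)-\langle\hat h(x),x'-x\rangle$$
*is nonnegative and satisfies $\operatorname{rank}_+\mathcal D\le5N$.*

Part (a) is the inference theorem of [1]. Part (b) shows that its assumption is essentially forced on the paths that are used. The proof is in Appendix A.

### 3.3 Denoising

Clean pixels take values in $\mathcal Q=\{-(Q-1),-(Q-3),\dots,Q-1\}$, where $Q\ge2$. The *pixel range* is the convex hull of $\mathcal Q^d$.

An *energy* is a function $E:\mathcal Q^d\to[0,\infty]$ that is finite somewhere. It has *complexity* $S\ge\max(d,Q)$ if some Boolean circuit with at most $S$ gates of fan-in two has, for each finite value $e$ of $E$, an output that tests whether $E(a)=e$. A set $A$ corresponds to the energy that is $0$ on $A$ and $\infty$ elsewhere. Any set recognized by a CNN with rational weights has complexity polynomial in $d$, $Q$ and the description length of the CNN.

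The clean image has prior proportional to $e^{-E(a)}$, and we observe $x=a+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$. Define
$$\operatorname{MAP}(x)=\arg\min_{a\in\mathcal Q^d}\Big\{\tfrac12\|x-a\|^2+\sigma^2E(a)\Big\},\qquad t=d\,\Phi(-1/\sigma).$$
Rounding each pixel makes between $t$ and $2t$ errors on average, and exactly $t$ for binary images.

## 4 Size Guarantees for Denoising in the Deconvolutional Generative Model

**Theorem 4.1 (Upper bound).** *Let $E$ have complexity $S$ and finite values at most $B$. Let $0<\sigma\le1$ and $0<\delta<1/2$. There is a non-negative DGM, with all rendered images in the pixel range, of size*
$$N\le\exp\big(C\,(t+B+\log^2(S/\delta))\big)$$
*such that, for every $a$ with $E(a)<\infty$ and $x=a+\sigma\xi$,*
$$\mathbb P\big(\|\hat h(x)-\operatorname{MAP}(x)\|_1\le\delta\big)\ge1-\delta .$$

**Theorem 4.2 (Lower bound).** *There are constants $c,\sigma_0,t_0>0$ with the following property. If $\sigma\le\sigma_0$ and $t\ge t_0$, there is a set $A\subseteq\{\pm1\}^d$ of complexity $d^{O(1)}$ such that, for $a$ uniform on $A$ and $x=a+\sigma\xi$:*

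*(a) A ReLU network with $d^{O(1)}$ units outputs $\operatorname{MAP}(x)$ with probability at least $1-e^{-ct}$.*

*(b) Let $R\ge1$. If a weakly non-negative DGM has reconstructions in $[-R,R]^d$ and $\mathbb E\|\hat h(x)-\operatorname{MAP}(x)\|_1\le ct$, then its size is at least $e^{ct}/R^3$.*

The proofs are in Appendices C and D. To combine them, fix a sufficiently large polynomial bound $S=d^{O(1)}$. Let $N^*(d,\sigma)$ be the least size that suffices, for the uniform prior on every binary image set of complexity $S$, to achieve $\mathbb E\|\hat h-\operatorname{MAP}\|_1\le1$ with a non-negative DGM that renders in the pixel range. Taking $\delta=1/(3d)$ and $R=1$ gives the size law.

**Corollary 4.3.** *If $d$ is large, $\sigma\le\sigma_0$ and $t\ge\log^2d$, then*
$$\log N^*(d,\sigma)=\Theta\big(d\,\Phi(-1/\sigma)\big).$$

Three consequences follow.

1. There is a threshold at $\sigma^2=1/(2\ln d)$. Up to that level, quasi-polynomial size suffices for every such image set. At $\sigma^2=1/(2(1-\alpha)\ln d)$, with fixed $0<\alpha<1$, the size is $\exp(\Theta(d^\alpha/\sqrt{\log d}))$.
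2. A search through the plausible noise patterns takes $e^{O(t)}$ membership tests. A DGM can match this search for every set. In the worst case it cannot beat the search, even when a fast decoder exists.
3. At constant noise, requiring the reconstruction to come from the inference network can raise the size from polynomial to $2^{\Omega(d)}$.

## 5 New Rendering Construction from Interactive Proofs

Theorem 4.1 follows from a deterministic statement. Write
$$c_x(a)=\tfrac12\|x-a\|^2+E(a),\qquad c^*(x)=\min_ac_x(a),\qquad \hat c(x)=\tfrac12\|x\|^2-g(x).$$

**Theorem 5.1.** *Let $E$ have complexity $S$, and let $M\ge1$, $0<\delta<1/2$ and $X>0$. There is a non-negative DGM of size at most $M^C\exp(C\log^2(S/\delta))$, with all rendered images in the pixel range, such that the following hold whenever $\|x\|_\infty\le X$.*

*(a) $\tfrac12\operatorname{dist}(x,\mathcal Q^d)^2\le\hat c(x)\le c^*(x)$.*

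*(b) If $\gamma>0$ and at most $M$ images $a\in\mathcal Q^d$ satisfy $\frac12\|x-a\|^2\le c^*(x)+\gamma$, then $\hat c(x)\ge(1-\delta)c^*(x)$.*

*(c) If, in addition, $a^*$ is the only image with $c_x(a^*)\le c^*(x)+\gamma$, then*
$$\|\hat h(x)-a^*\|_1\le2dQ\,\delta\,\big(1+c^*(x)/\gamma\big).$$

*(d) If $E$ is the energy of a set $A$, the images rendered by the most probable paths under (1) are exactly the members of $A$.*

The model plays a game. A prover announces that it holds an image of a certain energy. A verifier with a short memory reduces this claim to one equation in the pixels. The prover then writes an image that satisfies the equation and pays its squared distance from $x$. A false claim is unlikely to leave any cheap solution. Table 1 gives the translation, and Appendix B gives the proof.

*Table 1: Correspondence between the DGM and the game.*

| DGM | Game |
|---|---|
| Unit | State of the verifier |
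| Max-pooling | Message of the prover |
| Averaging template | Public random coin |
| Rendering path | Strategy of the prover |
| Intermediate rendered image | Probabilities of visiting the states |
| Rendered image | Mean of the image written by the prover |
| Forward pass | Backward induction |

The case $M=1$ applies to the output of an arbitrary network.

**Corollary 5.2.** *Let $F:[-1,1]^d\to[0,1]$ be $\Lambda$-Lipschitz for $\|\cdot\|_\infty$, with $\Lambda\ge1$. Suppose that $F$ is computed by a ReLU network with rational weights and description length $S\ge d$. For $0<\varepsilon<1$, there are two non-negative DGMs of size $\exp(O(\log^2(S\Lambda/\varepsilon)))$ whose outputs satisfy*
$$\sup_{x\in[-1,1]^d}|F(x)-g^+(x)+g^-(x)|\le\varepsilon,$$
*and whose rendered images have all entries bounded by $Cd\Lambda^2/\varepsilon^3$ in absolute value.*

## 6 Discussion

The worst-case size of a DGM that denoises optimally is exponential in the number of corrupted pixels, while the complexity of the image set enters only quasi-polynomially. Several questions remain.

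- We do not know whether the factor $\exp(O(\log^2S))$ can be made polynomial, or whether the dependence on the energy range $B$ is optimal.
- Like the learning rules in [1], our results concern the most probable path. They do not control the posterior summed over all paths at a fixed noise level.
- The hard image sets come from error-correcting codes. It would be useful to find a property of natural images that rules out this obstruction.

## References

[1] T. Nguyen, N. Ho, A. Patel, A. Anandkumar, M. I. Jordan, R. G. Baraniuk. A Bayesian perspective of convolutional neural networks through a deconvolutional generative model. arXiv:1811.02657, 2018.

[2] A. Patel, T. Nguyen, R. Baraniuk. A probabilistic framework for deep learning. NeurIPS, 2016.

[3] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.

[4] Z. Fang, S. Buchanan, J. Sulam. What's in a prior? Learned proximal networks for inverse problems. ICLR, 2024.

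[5] L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. ICML, 2018.

[6] J. P. Zimmermann, G. Loho. Hidden monotonicity: explaining deep neural networks via their DC decomposition. arXiv:2601.07700, 2026.

[7] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci., 1991.

[8] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv preprint, 2024.

[9] C. Hertrich, M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[10] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[11] B. Ghazi, E. Lee. LP/SDP hierarchy lower bounds for decoding random LDPC codes. arXiv:1410.4241, 2014.

[12] P. Hrubeš. On ε-sensitive monotone computations. Comput. Complexity, 2020.

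[13] J. K. Wolf. Efficient maximum likelihood decoding of linear block codes using a trellis. IEEE Trans. Inf. Theory, 1978.

[14] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.

[15] S. Goldwasser, Y. T. Kalai, G. N. Rothblum. Delegating computation: interactive proofs for muggles. STOC, 2008.

[16] L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. Theoret. Comput. Sci., 1993.

[17] A. Condon. The complexity of space bounded interactive proof systems. In Complexity Theory: Current Research, 1993.

[18] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.

[19] K. Duffy, J. Li, M. Médard. Capacity-achieving guessing random additive noise decoding. IEEE Trans. Inf. Theory, 2019.

[20] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

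[21] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory, 1996.

[22] A. Skorobogatov, S. Vlăduţ. On the decoding of algebraic-geometric codes. IEEE Trans. Inf. Theory, 1990.

# Supplementary Material

## Appendix A: Proof of Proposition 3.2

For any path $\omega=(y,z)$ and any input $x'$, the definitions give
$$\sum_ph_\omega(\ell,p)\,\alpha_{x'}(\ell,p,z(\ell,p))=\langle h_\omega(\ell-1),\psi_{x'}(\ell-1)\rangle+\sum_ph_\omega(\ell,p)\,b(\ell,p,z(\ell,p)).$$
Subtract this from $\langle h_\omega(\ell),\psi_{x'}(\ell)\rangle$ and sum over $\ell$. The sum telescopes to
$$g(x')-s_\omega(x')=\big[g(x')-g_y(x')\big]+\sum_{\ell,p}h_\omega(\ell,p)\big[\psi_{x'}(\ell,p)-\alpha_{x'}(\ell,p,z(\ell,p))\big].\tag{2}$$
Every bracket is nonnegative, and all of them vanish for $\omega=\omega(x')$. This proves (a).

For (b), take $x'=x$ and change one variable $z(\ell,p)$ of $\omega(x)$ to a value whose bracket is positive. Nondegeneracy provides such a value for almost every $x$. The other brackets remain zero. The coefficient $h_\omega(\ell,p)$ is unchanged because it depends only on higher layers. Exactness makes the left side of (2) nonnegative, so this coefficient is nonnegative.

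For (c), note that $\mathcal D(x,x')=g(x')-s_{\omega(x)}(x')$. Split (2) into one term for each class and one for each triple $(\ell,p,k)$. Each term is a nonnegative function of $x$ times a nonnegative function of $x'$. ∎

## Appendix B: Proof of Theorem 5.1

We may assume that $M\le Q^d$.

### B.1 Reducing a claim about the circuit

Convert the circuit into a layered NAND circuit of depth $T=O(S)$. Index the wires of each layer by $\{0,1\}^m$, where $m=O(\log S)$. Each wire of layer $0$ depends on at most one pixel. Set $\delta'=\delta/(3mT)$, and choose a finite field $\mathbb F$ with $4M/\delta'\le|\mathbb F|\le8M/\delta'$.

For $k\in\{0,1\}^m$, let $\chi_k$ be the multilinear polynomial that equals $1$ at $k$ and $0$ at the other Boolean points. For an image $a$, let $V_j^a:\mathbb F^m\to\mathbb F$ be the multilinear extension of the wire values in layer $j$. Write $k',k''$ for the inputs of gate $k$ in layer $j$, and put
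$$f^a_{j,\rho}(u,v)=\Big(\sum_k\chi_k(\rho)\chi_{k'}(u)\chi_{k''}(v)\Big)\big(1-V_{j-1}^a(u)V_{j-1}^a(v)\big).$$
This polynomial has degree at most two in each coordinate of $w=(u,v)$, and
$$V_j^a(\rho)=\sum_{w\in\{0,1\}^{2m}}f^a_{j,\rho}(w).$$

The game has stages $j=T,\dots,1$. Stage $j$ starts with a point $\rho\in\mathbb F^m$ and lasts $3m$ rounds. Each round draws one field element, called a coin. The coins are first the $2m$ coordinates of $w=(u,v)$, and then the $m$ coordinates of a point $\rho'$. Define
$$G_i(a)=\sum_{w'\in\{0,1\}^{2m-i}}f^a_{j,\rho}(w_{\le i},w')\qquad(0\le i\le2m),$$
$$G_{2m+i}(a)=\big(V_{j-1}^a(\rho'_{\le i},u_{>i}),\;V_{j-1}^a(\rho'_{\le i},v_{>i})\big)\qquad(1\le i\le m).$$
We identify a scalar with the pair that repeats it. Thus $G_0(a)=V_j^a(\rho)$ and $G_{3m}(a)=V_{j-1}^a(\rho')$. The next stage starts from $\rho'$ and forgets $\rho,u,v$.

Fix the coins before round $i$, and regard $G_i(a)$ as a function $P^a(r)$ of the new coin $r$. Then:

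(∗) *$P^a$ is a pair of polynomials of degree at most two, and it determines $G_{i-1}(a)$.*

Indeed, for $i\le2m$ we have $G_{i-1}(a)=P^a(0)+P^a(1)$. In round $2m+i$, evaluate the first component of $P^a$ at $u_i$ and the second at $v_i$. For $i>1$ this gives the previous pair. For $i=1$ it gives $V_{j-1}^a(u)$ and $V_{j-1}^a(v)$, which determine $G_{2m}(a)$.

### B.2 The game

In each round, the coin is a uniformly chosen entry of a list of $q\ge2$ field elements. The lists are fixed in B.3. Each node below records the stage, the round, the point $\rho$, and the coins drawn so far in that stage.

- A *claim node* after round $i$ also records a value $e'\in\mathbb F^2$. Its *truth set* is $\{a:G_i(a)=e'\}$.
- A *chance node* in round $i$ also records a pair $P$ of polynomials of degree at most two. Its truth set is $\{a:P^a=P\}$.

Discard all nodes with empty truth sets. From a claim node, the prover moves to a chance node of the next round that has the same recorded coins and whose truth set is contained in the current one. By (∗), these sets partition the current truth set.

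From a chance node, the coin $r$ leads to the claim $G_i=P(r)$. The truth set can only grow along this edge, so the new node has not been discarded.

At the root, the prover chooses a finite value $e$ of $E$. Play moves to the claim $V_T^a(\rho)=1$, where $\rho\in\{0,1\}^m$ is the address of the output for $e$. Its truth set is $\{a:E(a)=e\}$.

After the last stage, the claim concerns $V_0^a(\rho)$. It therefore has the form $\sum_{i=1}^d\varphi_{\rho,i}(a_i)=e'$ for known functions $\varphi_{\rho,i}:\mathcal Q\to\mathbb F$. The prover now writes pixels $\mathbf a_1,\dots,\mathbf a_d$ in order. A *writing node* records $\rho$, the position, and the remaining sum. Only moves after which the equation can still be satisfied are allowed. Hence the written image $\mathbf a$ belongs to the last truth set.

A *strategy* selects one move at each node of the prover. It determines $e$ and a random image $\mathbf a$. Its loss is
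$$Z=\tfrac12\|x-\mathbf a\|^2+e.$$
Every image $a$ of finite energy has an *honest* strategy: announce $E(a)$, always move to a truth set containing $a$, and write $a$. The loss of this strategy is exactly $c_x(a)$.

### B.3 Choosing the coins

Call $\mathcal L\subseteq\mathcal Q^d$ a *small ball* if it is the intersection of $\mathcal Q^d$ with a closed Euclidean ball and $|\mathcal L|\le M$.

**Lemma B.1.** *There are lists of length $q=(S/\delta)^{O(1)}$ such that, for every strategy and every small ball $\mathcal L$,*
$$\mathbb P\big(\mathbf a\in\mathcal L\ \text{and}\ E(\mathbf a)\ne e\big)\le\delta .$$

*Proof.* Fix a chance node and a small ball $\mathcal L$. Call a coin *bad* if its edge adds some member of $\mathcal L$ to the truth set. If $P^a\ne P$, then $P^a(r)=P(r)$ for at most two values of $r$. The fraction of bad elements of $\mathbb F$ is therefore at most $2M/|\mathbb F|\le\delta'/2$.

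Choose the lists one round at a time. Once the earlier lists are fixed, the current round has at most $q^{4m}|\mathbb F|^6$ chance nodes. Euclidean balls have VC dimension $d+1$, so Sauer's lemma bounds the number of small balls by $(Q^d+1)^{d+1}$.

Draw the entries of the current list independently and uniformly. By Hoeffding's inequality, the probability that some pair of a node and a ball has more than $\delta'q$ bad entries is at most
$$q^{4m}|\mathbb F|^6(Q^d+1)^{d+1}\exp(-q\delta'^2/2).$$
Since $M\le Q^d$, this is less than one for some $q=(S/\delta)^{O(1)}$. Fix a list for which there is no such pair.

If $\mathbf a\in\mathcal L$ and $E(\mathbf a)\ne e$, then $\mathbf a$ lies in the last truth set but not in the first. Moves of the prover only shrink the truth set, so some coin was bad. Each of the $3mT$ coins is bad with conditional probability at most $\delta'$. ∎

The game has at most $S^{O(1)}q^{4m}|\mathbb F|^6\le M^6\exp(C\log^2(S/\delta))$ nodes.

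### B.4 From the game to a DGM

Choose $\beta>0$ such that $\lambda x_i-\lambda^2/2+\beta>0$ for all $\lambda\in\mathcal Q$ and $|x_i|\le X$. The first layer has a unit $(i,\lambda)$ with template $\lambda$ times the $i$th basis vector and bias $\beta-\lambda^2/2$. Above it, we assign values to the nodes as follows.

- A writing node at position $i$ takes the maximum, over its allowed levels $\lambda$, of the unit $(i,\lambda)$ plus the value of the next node. The value after the last pixel is zero.
- A chance node takes the average of its successors over the list of coins.
- A claim node takes the maximum of its successors.
- The root takes the maximum over $e$ of the corresponding successor plus $e_{\max}-e$, where $e_{\max}$ is the largest finite energy.

Implement each maximum by its own tree of pooling units, repeating a template when a unit has fewer than four alternatives. Insert copying units to make the network layered. Use one class, with template $1$ at the root and bias $-d\beta-e_{\max}$. The size is polynomial in $S$ and the number of nodes. All templates above the first layer are non-negative, so the DGM is non-negative.

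A rendering path describes a strategy that stops when it meets a unit that is off. By induction from the root, the value of $h_\omega$ at a node is the probability of reaching that node. The value $h_{i\lambda}$ at unit $(i,\lambda)$ is at most the probability of writing $\lambda$ at position $i$, with equality when all units are on. In particular, $\sum_\lambda h_{i\lambda}\le1$. Pixel $i$ of the rendered image is $\sum_\lambda\lambda h_{i\lambda}$, so the image lies in the pixel range.

For $\|x\|_\infty\le X$, every alternative other than "off" has a positive value. The forward pass thus keeps all units on and performs backward induction in the game. Consequently,
$$\hat c(x)=\min_{\text{strategies}}\mathbb EZ,\qquad \hat h(x)=\mathbb E\,\mathbf a\ \text{ under a minimizing strategy}.\tag{3}$$

### B.5 Proof of the four claims

Part (a) follows from (3), the honest strategies, and $e\ge0$.

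For (b) and (c), take the minimizing strategy in (3) and the small ball $\mathcal L=\{a:\frac12\|x-a\|^2\le c^*+\gamma\}$. Let $\mathcal B$ be the event in Lemma B.1. Outside $\mathcal B$, either $E(\mathbf a)=e$ and $Z=c_x(\mathbf a)$, or $\mathbf a\notin\mathcal L$ and $Z>c^*+\gamma$. In both cases $Z\ge c^*$. Since $Z\ge0$ always, (b) follows.

Under the hypothesis of (c), we have $Z>c^*+\gamma$ on $\mathcal B^c\cap\{\mathbf a\ne a^*\}$. Hence
$$c^*\ge\mathbb EZ\ge(1-\delta)c^*+\gamma\,\mathbb P(\mathcal B^c,\ \mathbf a\ne a^*).$$
It follows that $\mathbb P(\mathbf a\ne a^*)\le\delta(1+c^*/\gamma)$, and (3) gives (c).

For (d), we have $e_{\max}=0$, so every path satisfies
$$\eta_\omega+\tfrac12\|h_\omega(0)\|^2=-\sum_i\Big[\beta\Big(1-\sum_\lambda h_{i\lambda}\Big)+\tfrac12\sum_\lambda\lambda^2h_{i\lambda}-\tfrac12\Big(\sum_\lambda\lambda h_{i\lambda}\Big)^2\Big].$$
By the Cauchy–Schwarz inequality this is at most zero. Equality holds exactly when each $h_{i\cdot}$ is a unit point mass. In that case the path writes one image $a$ with probability one, and Lemma B.1 with $\mathcal L=\{a\}$ forces $a\in A$. Conversely, the honest strategy of every $a\in A$ attains equality. ∎

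## Appendix C: Proofs of Theorem 4.1 and Corollary 5.2

### C.1 A Gaussian estimate

Let $0<\sigma\le1$ and $\epsilon=\Phi(-1/\sigma)$. The log-likelihood ratio $U\sim\mathcal N(2/\sigma^2,4/\sigma^2)$ has density
$$p(u)=p_\sigma\,e^{u/2-\sigma^2u^2/8},\qquad p_\sigma=\frac{\sigma e^{-1/(2\sigma^2)}}{2\sqrt{2\pi}}.\tag{4}$$
The ratio $\epsilon/p_\sigma=\int_0^\infty e^{-u/2-\sigma^2u^2/8}du$ is at most $2$ and at least $\int_0^2e^{-3u/4}du>1$. Thus
$$\epsilon/2\le p_\sigma\le\epsilon.\tag{5}$$
Since $(1+s)^{1/4}-1\le\min(s^{1/4},s/4)$ for $s\ge0$, we also get
$$\mathbb E\big[(1+e^{-U})^{1/4}-1\big]\le p_\sigma\Big(\int_{-\infty}^0e^{u/4}du+\tfrac14\int_0^\infty e^{-u/2}du\Big)=\tfrac92\,p_\sigma.\tag{6}$$

### C.2 Proof of Theorem 4.1

We apply Theorem 5.1 to the energy $\sigma^2E$. Fix a clean image $a$, and set $\delta_0=\delta/3$ and $\gamma=\delta_0\sigma^2/(dQ^2)$. Each of the following three estimates fails with probability at most $\delta_0$.

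**The input is bounded.** By Markov's inequality, $\|\xi\|^2\le d/\delta_0$. Then $\|x\|_\infty\le X:=Q+\sqrt{d/\delta_0}$ and $c^*(x)\le\sigma^2(d/\delta_0+B)$.

**There are few plausible images.** Consider
$$W=\sum_{a'\in\mathcal Q^d}\exp\frac{\|x-a\|^2-\|x-a'\|^2}{2\sigma^2}\le\prod_{i=1}^d\Big(1+\sum_{k\in\mathbb Z\setminus\{0\}}e^{-U_{ik}}\Big),$$
where $U_{ik}=2k^2/\sigma^2-2k\xi_i/\sigma$. This variable has density (4) with $\sigma/|k|$ in place of $\sigma$. Moreover,
$$\sum_{k\ne0}p_{\sigma/|k|}\le p_\sigma\sum_{k\ne0}\frac{e^{-(k^2-1)/2}}{|k|}\le2.3\,p_\sigma .$$
The function $(1+s)^{1/4}-1$ is subadditive, and the pixels are independent. By (5) and (6), $\mathbb EW^{1/4}\le(1+11\epsilon)^d\le e^{11t}$. Markov's inequality gives $W\le e^{44t}\delta_0^{-4}$.

Now $c^*+\gamma\le\frac12\|x-a\|^2+\sigma^2(B+1)$. Every image counted in Theorem 5.1(b) therefore contributes at least $e^{-B-1}$ to $W$. Their number is at most $M:=e^{44t+B+1}\delta_0^{-4}$.

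**The minimizer is isolated.** We use the isolation argument of [20]. Suppose that two images have cost at most $c^*+\gamma$. They have different levels $\lambda,\lambda'$ at some pixel $i$. The minimum costs subject to these two levels are then finite and differ by at most $\gamma$. Given the other coordinates of $x$, their difference is affine in $x_i$, with slope at least $2$ in absolute value. So $x_i$ must lie in an interval of length at most $\gamma$, which has probability at most $\gamma/\sigma$. A union bound gives $dQ^2\gamma/\sigma\le\delta_0$.

When all three estimates hold, Theorem 5.1(c) applies with $a^*=\operatorname{MAP}(x)$, and $c^*/\gamma$ is bounded by a polynomial in $S$, $B+1$ and $1/\delta$. An accuracy parameter in Theorem 5.1 that is inverse-polynomial in the same quantities makes the error at most $\delta$. Since $\log^2(B+1)=O(B)$, the size is as claimed. None of the parameters depends on $a$. ∎

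### C.3 Proof of Corollary 5.2

Set $n=\lceil4\Lambda/\varepsilon\rceil$, $J=\lceil4d/\varepsilon\rceil$ and $Q=2n+4$, so that the levels are odd integers. For each of the $J$ offsets $\theta\in\{0,2/J,\dots,2-2/J\}$, put $x^\theta=nx+\theta\mathbf 1$. Let $a^\theta$ be a nearest point of $\mathcal Q^d$, and let $\Delta_\theta=\frac12\|x^\theta-a^\theta\|^2$.

Define $F_\theta(a)$ by clipping $(a-\theta\mathbf 1)/n$ to $[-1,1]^d$, applying $F$, and rounding to a multiple of $1/n$. Then $|F_\theta(a^\theta)-F(x)|\le(\Lambda+1)/n\le\varepsilon/2$.

The energy $E_\theta=(1-F_\theta)/J$ has complexity $(S\Lambda/\varepsilon)^{O(1)}$. Let $g_\theta$ be the output given by Theorem 5.1 with $M=1$, $\delta=\varepsilon/(4dJ)$ and $X=n+2$. On the same box,
$$g_\circ(x')=\sum_i\max_{\lambda\in\mathcal Q}(\lambda x'_i-\lambda^2/2)$$
is the output of a non-negative DGM of polynomial size, built from the first layer of B.4. Put
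$$T_\theta=1+J\big(g_\theta(x^\theta)-g_\circ(x^\theta)\big)=1-J\big(\hat c(x^\theta)-\Delta_\theta\big).$$
Theorem 5.1(a) gives $T_\theta\in[0,1]$.

Call $\theta$ *good* if every coordinate of $x^\theta$ has distance at least $1/J$ from the even integers. Each coordinate excludes at most one offset, so at most a fraction $d/J\le\varepsilon/4$ of the offsets is not good.

For good $\theta$, every $a\ne a^\theta$ has $\frac12\|x^\theta-a\|^2\ge\Delta_\theta+2/J$. Hence $c^*=\Delta_\theta+E_\theta(a^\theta)\le d$, and Theorem 5.1(b) applies with $\gamma=1/(2J)$. It gives $|T_\theta-F_\theta(a^\theta)|\le J\delta d=\varepsilon/4$.

The average of the $T_\theta$ is therefore within $\varepsilon$ of $F(x)$. It equals $g^+(x)-g^-(x)$, where
$$g^+(x)=1+\sum_\theta g_\theta(x^\theta),\qquad g^-(x)=\sum_\theta g_\circ(x^\theta).$$
Realize each sum by placing the models side by side and absorbing $x\mapsto x^\theta$ into their first layers. The rendered entries are at most $JnQ=O(d\Lambda^2/\varepsilon^3)$ in absolute value. ∎

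## Appendix D: Proof of Theorem 4.2

### D.1 Two results from the literature

A random string in $\{\pm1\}^m$ is *$k$-wise uniform* if any $k$ of its coordinates are uniformly distributed. We use the following case of [10, Main Theorem 1], in which the polynomials are affine.

**Theorem D.1 (Pelleriti and Pokutta).** *There are constants $c_1,c_2>0$ with the following property. Let $z$ and $y$ be uniform on finite sets, and let the strings $\phi(z),\psi(y)\in\{\pm1\}^m$ both be $2k$-wise uniform, where $k\ge1$. Let $\mathcal M_{zy}=F_y(\phi(z))\in[0,1]$, where each $F_y:\mathbb R^m\to\mathbb R$ is affine. If $\mathbb E_yF_y(\rho^2\psi(y))\le-\delta$ for some $0<\rho<1$ and $\delta>0$, then*
$$c_2\operatorname{rank}_+\mathcal M\ge\delta\exp\big(c_1k(1-\rho)^{3/2}\big).$$

**Fact D.2.** *There is $\kappa\in(0,1/4)$ such that, for every large $n_0$, some binary linear code of length $n\in[\kappa n_0,n_0]$ has distance and dual distance greater than $2\kappa n$, and has a circuit of polynomial size that corrects $\kappa n$ errors.*

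Such codes come from algebraic-geometry codes of rate about $1/2$ over $\mathbb F_{64}$ on the tower of [21], with the decoder of [22], by writing each symbol as six bits. We write binary codes multiplicatively, as subgroups of $\{\pm1\}^n$. A uniform codeword is $k$-wise uniform for every $k$ below the dual distance.

### D.2 The image set

Fix the constants
$$\beta=\kappa/32,\qquad \theta=\beta/80,\qquad u_0=(4/\beta)\ln(2/\kappa).$$
Choose $\sigma_0\le1$ so that $\sigma\le\sigma_0$ implies $\epsilon=\Phi(-1/\sigma)\le\beta$ and $u_0\le4/\sigma^2$. Set $\nu=\lfloor\beta/\epsilon\rfloor$. By (5),
$$\beta/4\le\nu p_\sigma\le\beta.$$

Take a code $\mathcal C$ from Fact D.2 with $n_0=\lfloor d/\nu\rfloor$. Its length is $n=\Theta(t)$. Form $n$ disjoint blocks of $\nu$ pixels. Let $A$ consist of the images whose vector of block products lies in $\mathcal C$ and whose remaining pixels equal $1$. Then $A$ is a group under $\odot$ and has polynomial complexity.

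The observation has the law of $a\odot w$, where $w=\mathbf 1+\sigma\xi$ is independent of $a$. Moreover, $\operatorname{MAP}(a\odot w)=a\odot\operatorname{MAP}(w)$. The variables $U_i=2w_i/\sigma^2$ are independent with density (4). The *weakest* pixel of a block is the one with the least $|U_i|$. We ignore ties, which have probability zero.

### D.3 Proof of part (a)

Let $Y=\sum_i(1-U_i)_+$, summed over the pixels in the blocks. By (4),
$$\mathbb Ee^{(1-U)_+/4}-1\le p_\sigma e^{1/2}\int_0^\infty(e^{-v/4}-e^{-v/2})\,dv\le4p_\sigma .$$
Therefore $\mathbb P(Y\ge\kappa n)\le e^{4\beta n-\kappa n/4}=e^{-\kappa n/8}$.

Suppose that $Y<\kappa n$. In one block, compare the maximum of $\sum_ia'_iU_i$ over signs with product $+1$ to the maximum over signs with product $-1$. The first exceeds the second by
$$2\Big(\prod_i\operatorname{sign}U_i\Big)\min_i|U_i|\ \ge\ 2\min_iU_i\ \ge\ 2-2\sum_i(1-U_i)_+.$$
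Every codeword other than $\mathbf 1$ has more than $2\kappa n$ negative entries, so it loses at least $4\kappa n-2Y>0$. Thus all block products of $\operatorname{MAP}(w)$ equal $1$. On the blocks, $\operatorname{MAP}(w)$ is obtained from $\operatorname{sign}(w)$ by flipping the weakest pixel wherever the product is wrong. This is the classical Wagner rule.

Fewer than $\kappa n$ of the $U_i$ in the blocks are negative. The decoder of $\mathcal C$ therefore recovers the true block products from those of $\operatorname{sign}(x)$, and the rule above gives $\operatorname{MAP}(x)$. This procedure is a Boolean circuit of polynomial size applied to the signs of the $x_i$ and of the $|x_i|-|x_j|$. Steep ReLU ramps compute those signs exactly outside an event of arbitrarily small probability. Part (a) follows.

### D.4 Proof of part (b)

**A typical noise vector.** Call a block *soft* if its weakest pixel has $|U_i|\le u_0$. The density (4) is at least $p_\sigma$ on $[0,u_0]$. A block therefore fails to be soft with probability at most $e^{-\nu p_\sigma u_0}\le\kappa/2$.

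Call a block *marked* if one of its pixels has $U_i\in[-2,-1]$ and all the others have $U_i>2$. We call that pixel marked as well. By (4), $\mathbb P(-2\le U\le-1)\ge p_\sigma/5$ and $\mathbb P(U\le2)\le6p_\sigma$. A block is thus marked with probability at least $(\nu p_\sigma/5)(1-6\beta)\ge2\theta$.

For large $t$, Hoeffding's inequality and D.3 show that the following hold together with probability at least $1/2$:
$$Y<\kappa n,\qquad\text{at most $\kappa n$ blocks are not soft},\qquad\text{at least $\theta n$ blocks are marked}.\tag{7}$$
Also, for almost every $w$, all the inputs $a\odot w$ with $a\in A$ satisfy the hypothesis of Proposition 3.2(c).

Choose $c$ so that $ct\le\theta n/8$. We can then fix such a vector $w$ that satisfies (7) and
$$\mathbb E_{a\in A}\|\hat h(a\odot w)-\operatorname{MAP}(a\odot w)\|_1\le\theta n/4.\tag{8}$$

**Restriction to the weakest pixels.** Let $I$ be the set of weakest pixels of the soft blocks. It contains every marked pixel. Let $\mathcal C'$ be the subgroup of $A$ whose members equal $1$ outside $I$, viewed inside $\{\pm1\}^I$. A uniform member of $\mathcal C'$ is a uniform codeword of $\mathcal C$ conditioned on at most $\kappa n$ coordinates. It is therefore $2k$-wise uniform for $k=\lfloor\kappa n/2\rfloor$.

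By averaging, (8) still holds when $a$ ranges over some coset $a^0\odot\mathcal C'$. For $y\in\mathcal C'$ and $i\in I$, put
$$x(y)=a^0\odot y\odot w,\qquad G(y)=\frac2{\sigma^2}\,g(x(y)),\qquad H_i(y)=a^0_i\,U_i\,\hat h_i(x(y)).$$
By Proposition 3.2(c), the matrix
$$D(y,z)=G(z)-G(y)-\langle H(y),z-y\rangle\qquad(y,z\in\mathcal C')$$
is nonnegative and has nonnegative rank at most $5N$. Since $|H_i|\le u_0R$, nonnegativity also shows that the values of $G$ lie in an interval of length $2nu_0R$.

Let $\operatorname{err}(y)=\|\hat h(x(y))-\operatorname{MAP}(x(y))\|_1$. Let $s\in\{\pm1\}^I$ equal $-1$ exactly at the marked pixels. At a marked pixel we have $U_i\in[-2,-1]$ and, by D.3, $\operatorname{MAP}(x(y))_i=a^0_iy_i$. Hence
$$\langle H(y),y\odot s-y\rangle=2\sum_{i\text{ marked}}|U_i|\,a_i^0y_i\,\hat h_i(x(y))\ge2\theta n-4\operatorname{err}(y).$$
In addition, $\|H(y)\|_1\le u_0(n+\operatorname{err}(y))$. Define $\rho\in(0,1)$ by $1-\rho^2=\theta/(8u_0)$. Averaging over $y$ gives
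$$\mathbb E_y\langle H(y),\rho^2\,y\odot s-y\rangle\ge\theta n-(1-\rho^2)\,2u_0n=\tfrac34\theta n.\tag{9}$$

**Making the matrix affine.** The term $G(z)$ need not be affine in $z$, so we average it over a few shifts. Draw $v_1,\dots,v_r$ independently and uniformly from $\mathcal C'$, with $r=\lceil32nu_0^2R^2/\theta^2\rceil$. Set $\bar G(z)=r^{-1}\sum_jG(z\odot v_j)$. For each $z$, Hoeffding's inequality bounds the probability that $\bar G(z)>\mathbb EG+\theta n/4$ by $e^{-n}$. Since $|\mathcal C'|\le2^n$, we can fix the shifts so that
$$\bar G_{\max}:=\max_{z\in\mathcal C'}\bar G(z)\le\mathbb EG+\theta n/4.\tag{10}$$

For $y\in\mathcal C'$, define an affine function of $z\in\mathbb R^I$ by
$$F_y(z)=\bar G_{\max}-\bar G(y)-\frac1r\sum_j\big\langle H(y\odot v_j),(z-y)\odot v_j\big\rangle.$$
For $z\in\mathcal C'$, it satisfies
$$F_y(z)=\big(\bar G_{\max}-\bar G(z)\big)+\frac1r\sum_jD(y\odot v_j,\,z\odot v_j).$$
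This matrix has entries in $[0,4nu_0R]$ and nonnegative rank at most $5Nr+1$. Each $y\odot v_j$ is uniform on $\mathcal C'$, so (9) and (10) give
$$\mathbb E_yF_y(\rho^2\,y\odot s)\le\tfrac14\theta n-\tfrac34\theta n=-\tfrac12\theta n.$$

Divide by $4nu_0R$ and apply Theorem D.1 with $\phi(z)=z$ and $\psi(y)=y\odot s$. We obtain
$$c_2(5Nr+1)\ge\frac{\theta}{8u_0R}\exp\big(c_1\lfloor\kappa n/2\rfloor(1-\rho)^{3/2}\big).$$
Here $\theta$, $u_0$ and $\rho$ are absolute constants, $r=O(nR^2)$, and $n=\Theta(t)$. After decreasing $c$ and increasing $t_0$, this gives $NR^3\ge e^{ct}$. ∎
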